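# Independent PPO Needs an Exponentially Small Clip Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent PPO (IPPO) is a standard method for fully decentralized cooperative learning. Whether its ratio clipping supports a guarantee of improvement or convergence has remained open. One-step trust region bounds suggest a clip range of order $1/N$ for $N$ agents. We show that, when each agent maximizes its surrogate, the correct scale is exponential. For every clip range $\epsilon\le0.2$ we construct a deterministic game with $O(\log(1/\epsilon))$ agents in which IPPO starts with nearly the best return and, after polynomially many iterations, has nearly the worst. The collapse survives perturbations of the game and finite batches. Conversely, if the ratios stay in the clip range, the loss over an entire run is $O(\sqrt\epsilon)$ in every cooperative stochastic game, with a constant exponential in the number of policy parameters. For one-state games with at most three actions per agent, the largest safe clip range therefore lies between $N^{-O(N)}$ and $2^{-\Omega(N)}$, while a KL penalty with coefficient one is safe for every $N$. We also give one six-agent game in which IPPO can stay far from Nash equilibrium forever, for every $\epsilon\le0.2$.

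## 1 Introduction

In fully decentralized multi-agent reinforcement learning, each agent improves its own policy from the shared reward, without seeing what its teammates do. A widely used method is IPPO (de Witt et al., 2020), in which every agent runs PPO (Schulman et al., 2017) and clips its own probability ratios. It often performs as well as centralized training.

Su & Lu (2022) proposed decentralized policy optimization (DPO) because this success had no theoretical support. They obtained monotonic improvement by replacing clipping with KL penalties. They also argued informally that the two devices, although similar for one agent, should differ for a team, and they left open what clipping can guarantee. The natural expectation is that clipping becomes safe once the clip range is small compared with $1/N$, since the joint policy then stays in a trust region (Sun et al., 2022).

In this paper, we show that this expectation is false and determine the correct scale, up to a logarithm in the exponent. As in the theory of DPO, policies are tabular and each agent maximizes its own surrogate.

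- ***IPPO can unlearn a nearly optimal policy completely***, even with a clip range as small as $2^{-cN}$ (Theorem 1).
- In one fixed game, every clip range in $(0,0.2]$ admits an open set of initial policies from which the Nash gap never falls below $1/4$ (Theorem 2).
- An exponentially small bound on the ratios makes the whole run approximately monotone, and a vanishing bound makes the return converge (Theorem 3).

The reason is that a clipped update uses only the *ranking* of the actions. Three agents can exploit this to sustain a stable oscillation of period three. The oscillation makes weak, short-lived advantages move their teammates at full speed, in any direction we choose. We use it to steer the team along an exponentially long path, on which the return falls too slowly to affect any ranking.

## 2 Related Work

**IPPO.** The closest work is Sun et al. (2022), who bound the one-step change in return and show that tight bounds on the individual ratios enforce a joint trust region. Their bound permits a small loss at each step, and we show that these losses can add up to almost the whole return. Wu et al. (2021) clip joint ratios. Kuba et al. (2022) update agents in sequence and show that one *unrestricted* simultaneous update can be disastrous. Wijesundara et al. (2026) and Zhao & Li (2026) study the variance and stability of ratio objectives. We know of no earlier long-run bound of either kind proved here. In our examples the local and central value functions coincide, so the negative results also cover tabular MAPPO (Yu et al., 2022) with separate actors.

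**Clipping and signs.** Wang et al. (2019) observed that clipping need not bound the ratios. Yao et al. (2021) interpreted it as a hinge loss driven by the signs of advantages. Sign-based gradient methods can fail to converge (Karimireddy et al., 2019). Producing drift by alternating between objectives is the idea of a ratchet, as in Parrondo's paradox (Harmer & Abbott, 1999). Here the learners generate the alternation themselves, in a fixed game.

**Independent gradient methods.** Independent policy gradient and mirror descent have guarantees in Markov potential games with step sizes polynomial in $1/N$ (Ding et al., 2022; Fox et al., 2022; Alatur et al., 2024). Exponential weights can cycle when the step size is large (Palaiopanos et al., 2017). Our positive result uses Yomdin's (1983) idea that a polynomial has few nearly critical values.

## 3 Method

We first describe the clipped update and the oscillation it sustains. We then prove the two negative results, and finally the guarantee.

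### 3.1 Preliminaries

**Cooperative stochastic games.** There are $N$ agents with at most $A$ actions each, a finite state set $S$, a shared reward $r\in[0,1]$, and a discount factor $\gamma<1$. Put $H=1/(1-\gamma)$. A joint policy $\pi$ is a product of stationary policies $\pi^i$, and initial policies have full support. We multiply returns by $1-\gamma$, so the return $J$ and the values $V,Q$ lie in $[0,1]$. The discounted state distribution is $\rho^\pi$.

Write $A^\pi=Q^\pi-V^\pi$. The decentralized critic of Su & Lu (2022) evaluates
$$A^i(s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}}A^\pi(s,a_i,a_{-i}).$$
The *Nash gap* is the largest increase of $J$ available to a single agent. In a *one-state game* we take $\gamma=0$, so $J(\pi)=\mathbb E_\pi r$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Clipped Surrogate

Fix an agent and a state, and write $u(a)=\pi^i_{\rm new}(a)/\pi^i(a)$. Let $\hat A$ be the sampled advantage, with $\mathbb E[\hat A\mid a]=A^i(a)$. In a one-state game, $\hat A=r-J(\pi)$. All agents simultaneously maximize
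$$\mathbb E\min\{u(a)\hat A,\ \operatorname{clip}(u(a),1-\epsilon,1+\epsilon)\hat A\}.\tag{1}$$
The trust region problem that clipping is meant to imitate is
$$\text{maximize }\ \mathbb E[u(a)A^i(a)]\quad\text{subject to }|u(a)-1|\le\epsilon\text{ for all }a.\tag{2}$$
Both maximizations are over policies, so $\mathbb Eu=1$. Put $P^\pm(a)=\mathbb E[\max(\pm\hat A,0)\mid a]$.

**Lemma 1.** *(i) Let $\bar A$ be a median of $A^i$ under $\pi^i$. The solutions of (2) are the feasible $u$ with $u=1+\epsilon$ where $A^i>\bar A$ and $u=1-\epsilon$ where $A^i<\bar A$.*

*(ii) Problems (1) and (2) have the same solutions if*
$$\min_a\min\{P^+(a),P^-(a)\}>\max_a|A^i(a)|.\tag{3}$$

*Proof.* (i) We have $\mathbb E[(u-1)A^i]=\mathbb E[(u-1)(A^i-\bar A)]\le\epsilon\,\mathbb E|A^i-\bar A|$, with equality exactly as stated. Equality is feasible because the masses above and below a median differ by at most the mass at it.

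(ii) Objective (1) equals
$$\sum_a\pi^i(a)\big[P^+(a)\min(u(a),1+\epsilon)-P^-(a)\max(u(a),1-\epsilon)\big].$$
Per unit of probability given to $a$, its slope is $P^+(a)$ below the clip range, $A^i(a)=P^+(a)-P^-(a)$ inside it, and $-P^-(a)$ above it. If $u(a)>1+\epsilon$, then some $b$ has $u(b)<1$, and by (3) moving mass from $a$ to $b$ is a strict improvement. The case $u(a)<1-\epsilon$ is symmetric. Inside the clip range the two objectives agree. ∎

The same proof applies to a batch of $B$ samples, with $P^\pm(a)$ replaced by $\frac1{B\pi^i(a)}\sum_b\mathbf 1\{a_b=a\}\max(\pm\hat A_b,0)$. Condition (3) says that sampled advantages are noisy compared with their means. It holds in every one-state game if the reward is observed with independent, equiprobable $\pm4$ noise. In Theorem 1 the teammates' actions will supply enough noise.

**Two monotone cases.** For one agent, (2) never lowers the return, by the policy improvement theorem. For a team, a KL penalty has the same property. In a one-state game, multiply $\prod_iu_i\ge1+\sum_i\log u_i$ by $r\in[0,1]$, take expectations, and use $u-1-\log u\ge0$. This gives
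$$J(\pi_{\rm new})-J(\pi)\ge\sum_i\Big(\mathbb E[u_iA^i]-D_{\rm KL}(\pi^i\Vert\pi^i_{\rm new})\Big).$$
This is the classical expectation-maximization bound (Dayan & Hinton, 1997; Le Roux, 2016). Each summand vanishes at the old policy, so maximizing the summands independently never lowers $J$, for any $N$.

### 3.3 A Didactic Example

Until Section 3.6, let $0<\epsilon\le1/5$. Three *clock agents* choose $a_1,a_2,a_3\in\mathbb Z_3$ and receive $f(a_1+a_2+a_3)$, where $f(0)=-1$, $f(1)=1$ and $f(2)=0$. Put $\omega=e^{2\pi\mathrm i/3}$ and $z_i=\mathbb E\,\omega^{a_i}$.

Suppose that at iteration $t$ an agent ranks its actions as $t+1\succ t+2\succ t$, and that each has probability below $1/2$. In the coordinates $v_j=\pi^i_t(t+j)$, update (2) is the linear map
$$(v_0,v_1,v_2)\mapsto\big((1+\epsilon)v_1,\ v_2+\epsilon(v_0-v_1),\ (1-\epsilon)v_0\big).\tag{4}$$

**Lemma 2.** *(i) The map (4) fixes the distribution $v^*\propto(1,\frac1{1+\epsilon},1-\epsilon)$. Its powers have norm at most $C$ on vectors of sum zero. At $v^*$ we have $z_i=\omega^tz^*$, where*
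$$0.3\epsilon\le|z^*|\le0.4\epsilon,\qquad \tan\arg z^*=\frac{\sqrt3\,\epsilon}{2+\epsilon},\qquad 0<\arg z^*<9^\circ .$$

*(ii) If each $\omega^{-t}z_i$ is nonzero with argument in $[-10^\circ,10^\circ]$, every clock agent ranks $t+1\succ t+2\succ t$. The gaps between its values are at least $|z_jz_k|/3$, where $j,k$ are the other two agents.*

*Proof.* (i) Substitution verifies the fixed point and gives $z^*=v_0^*\epsilon\,(1+\omega\frac{\epsilon}{1+\epsilon})$, with $1/3\le v_0^*\le0.38$. The estimates follow. On vectors of sum zero, the characteristic polynomial is $\lambda^2+(1+\epsilon)\lambda+1-\epsilon^2$. Its roots are conjugate, have modulus $\sqrt{1-\epsilon^2}$, and are more than $1$ apart. Hence the powers are bounded uniformly in $\epsilon$.

(ii) Since $f(j)=\frac2{\sqrt3}\sin(120^\circ j-60^\circ)$, the value of action $t+j$ for agent 1 is
$$\tfrac2{\sqrt3}|z_2z_3|\sin(120^\circ j-60^\circ+\vartheta),\qquad|\vartheta|\le20^\circ.$$
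The claim follows from $\frac2{\sqrt3}(\sin40^\circ-\sin20^\circ)>\frac13$. ∎

Thus a clock started near $v^*$ keeps ticking forever. We call iterations $3m,3m+1,3m+2$ *round $m$*. Put
$$\lambda_+=\log(1+\epsilon),\quad\lambda_-=-\log(1-\epsilon),\quad U=2\lambda_+-\lambda_-,\quad D=2\lambda_--\lambda_+.$$
A probability that is raised twice and lowered once in a round changes by the factor $e^U$. In the opposite case the factor is $e^{-D}$. The ratio $\lambda_+/\lambda_-$ decreases in $\epsilon$, and
$$0.817\le\lambda_+/\lambda_-<1,\qquad0.53\le U/D<1,\qquad2\epsilon\le U+D\le3\epsilon.\tag{5}$$

### 3.4 Collapse of the Return

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/5]$. There is a one-state game with deterministic rewards in $[0,1]$ and $N\le C\log\frac1{\epsilon\delta}$ agents, each with two or three actions, together with a policy $\pi_0$ and a time $T\le C\delta^{-2}\epsilon^{-8}$, such that the following hold.*

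*(a) Starting from $\pi_0$, the maximizer of (1) is always unique and solves (2). Moreover,*
$$J(\pi_0)\ge1-\delta,\qquad J(\pi_t)\le\delta\quad\text{for all }t\ge T.$$
*Up to time $T$, every action has probability at least $c$.*

*(b) This remains true if every reward and every initial probability is perturbed by at most $(\epsilon\delta)^C$.*

*(c) Suppose instead that (1) is formed from fresh batches of at least $(\epsilon\delta)^{-C}$ episodes, with the batch mean as critic, and that its maximizer is computed to within $(\epsilon\delta)^C$. Then $J(\pi_T)\le\delta$ with probability at least $1-\delta$.*

*Proof.* We prescribe a long trajectory, show that one sampled joint action reveals the position along it, and then build a reward that makes IPPO follow it.

**Step 1: the trajectory.** Let $h=\lceil2/\epsilon\rceil$. The integers $L,n$ and the words $w_0,\dots,w_{L-1}\in\{\pm1\}^n$ are chosen below. Define windows of rounds by
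$$W_l=[(l-1)h,(l+1)h)\quad(0\le l<L),\qquad W_L=[(L-1)h,\infty).$$
Each round $m\ge0$ lies in one window or in two consecutive ones.

A *team* has $M=4n+12$ agents with actions $\{0,1\}$. It consists of two *banks* of $n$ ordered pairs and four groups of three *timers*. Agent $i$ is assigned directions $\sigma_i(m)\in\{\pm1\}$ and probabilities $p_i(m)$ of playing $1$. In round $m$, $\log p_i$ changes by $U$ if $\sigma_i(m)=1$ and by $-D$ otherwise.

Put $\theta=D/(U+D)\in(0.5,0.7)$. In a *period* $[m_1,m_2)$, an agent has exactly $\lceil\theta m_2\rceil-\lceil\theta m_1\rceil$ upward rounds. It is *early* if these come first and *late* if they come last. The assignments are as follows.

- For $0\le l<L$, the window $W_l$ is a period for bank $l\bmod2$. In pair $j$, the first agent is early and the second is late if $w_l(j)=1$. Their roles are exchanged if $w_l(j)=-1$.
- For $-2\le l<L$, the timers of group $l\bmod4$ are early in the period $[(l-1)h,(l+3)h)$.
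- After its last period, an agent moves down forever.

At endpoints of periods we may consistently set
$$\log p_i(m)=\log b+(U+D)(\lceil\theta m\rceil-\theta m).$$
Periods have length at most $4h$, so $|\log(p_i(m)/b)|\le C$ for $m\le(L+3)h$. Fix the absolute constant $b$ so that $p_i(m)\le1/4$ always. Then also $p_i(m)\ge c$ for $m\le(L+3)h$.

For $l<L$ and $m\in[(l-1)h,(l+1)h]$, the probabilities in pair $j$ of bank $l\bmod2$ differ by $w_l(j)\Delta_l(m)$, where $\Delta_l\ge0$ vanishes at both endpoints. Suppose the period has $k$ upward rounds. After $s$ of its rounds, the early agent has made $\min(s,2h-s,k,2h-k)$ more upward rounds than the late one. This is at least $0.4h$ when $|m-lh|\le h/2+1$. By (5), there is an absolute constant $\Delta>0$ with
$$\Delta_l(m)\ge\Delta\qquad\text{whenever }|m-lh|\le h/2+1.\tag{6}$$

**Step 2: reading the position.** Take $n=\lceil C\log L\rceil$ with $C$ large. By Hoeffding's inequality and a union bound, there are words with $|\langle w_l,w_{l'}\rangle|\le\Delta n/4$ for all $l\ne l'$. For a team action $x\in\{0,1\}^M$, define
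$$S_l(x)=\sum_{j=1}^nw_l(j)(x_j-x_j'),$$
where $x_j,x_j'$ are the actions of pair $j$ in bank $l\bmod2$. Let $\ell(x)$ be the least $l<L$ with $S_l(x)\ge\Delta n/2$, and let $\ell(x)=L$ if there is none.

The three *views* of round $m$ are the product distributions with means
$$q^0(m)=p(m),\qquad q^1(m)=\frac{p(m+1)}{1-\epsilon^2},\qquad q^2(m)=\frac{p(m+1)}{1-\epsilon}.$$
We claim that if $x$ is drawn from a view of round $m\ge0$, even with one coordinate fixed arbitrarily, then
$$\Pr\big(m\notin W_{\ell(x)}\big)\le1/L.\tag{7}$$

If $l<L$ and $m\notin W_l$, the mean differences in bank $l\bmod2$ are zero or a multiple in $[0,1]$ of another word. Hence $\mathbb ES_l\le\Delta n/4+1$. If $m\notin W_L$, take $l$ nearest to $m/h$. Then $l<L$, and (6) gives $\mathbb ES_l\ge\Delta n-1$. Hoeffding's inequality bounds the probability in (7) by $(L+1)e^{-cn}\le1/L$.

The windows containing $m$ have consecutive indices. Therefore (7) implies that, in every view and for every $i$,
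$$\big|\mathbb E[\ell(x)/L\mid x_i=1]-\mathbb E[\ell(x)/L\mid x_i=0]\big|\le3/L.\tag{8}$$

**Step 3: reading the directions.** Assume $L\ge C\epsilon^{-3}$. For $k\in\{0,1\}$ and each team member $i$, we construct $F_i^k:\{0,1\}^M\to[-1,1]$ such that
$$\sigma_i(m)\,\mathbb E_{x\sim q^k(m)}F_i^k(x)\ge c_1\epsilon^3\qquad\text{for all }m\ge0,\tag{9}$$
where $c_1\in(0,1]$ is an absolute constant.

Fix $l\le L$. Let $\tau(m)$ be the common mean, under $q^k(m)$, of the timers in group $l\bmod4$. It is strictly monotone on $W_l$. For $l<L$ this holds because their period begins with at least $2h$ upward rounds. For $l=L$ they move down throughout.

The window $W_l$ meets at most two periods of agent $i$, counting its final descent as a period. So $\sigma_i$ changes at most three times on $W_l$, and no later than round $(L+2)h$. At each change, the two consecutive values of $\tau$ differ by at least $c\epsilon$. Place a root $\tau_j$ midway between them. With the appropriate sign, the polynomial $P(\tau)=\pm\prod_j(\tau-\tau_j)$ satisfies $\sigma_i(m)P(\tau(m))\ge c\epsilon^3$ on $W_l$.

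Replace $\tau$ in the $j$th factor by the action of the group's $j$th timer. This gives a function $F^k_{i,l}$ with values in $[-1,1]$ and mean $P(\tau(m))$. Set $F_i^k(x)=F^k_{i,\ell(x)}(x)$. The index $\ell(x)$ is independent of the timers, so (7) bounds the left side of (9) below by $c\epsilon^3-2/L$. This proves (9).

**Step 4: the game.** Take the three clock agents and two teams, with actions $x$ and $y$. Define
$$\begin{aligned}
g_0&=\sum_ix_iF_i^0(y)+(2M+1)\sum_iy_i,\\
g_1&=\sum_iy_iF_i^1(x)+(2M+1)\sum_ix_i,\\
g_2&=-\sum_i(x_i+y_i),
\end{aligned}$$
and $\chi_k(a_1)=\frac13+\frac23\operatorname{Re}(\omega^{a_1-k}/z^*)$. Then $|g_k|\le4M^2$ and $|\chi_k|\le3/\epsilon$. On the clock's orbit, $\mathbb E\chi_k=\mathbf 1\{t\equiv k\bmod3\}$.

With $\alpha=\delta/8$ and $\beta=\alpha\epsilon^3/(3600M^2)$, the reward is
$$r=2\alpha+(1-4\alpha)\Big(1-\frac{\ell(x)}L\Big)+\alpha f(a_1+a_2+a_3)+\beta\sum_{k=0}^2\chi_k(a_1)g_k(x,y).\tag{10}$$
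The last term has absolute value at most $\alpha\epsilon^2/100$, so $r\in[0,1]$.

Choose $L=\lceil C\delta^{-2}\epsilon^{-7}\rceil$ with $C$ large. Since $M=O(\log L)$, we then have $\beta c_1\epsilon^3\ge4/L$ and $N=2M+3=O(\log\frac1{\epsilon\delta})$. Start the clock at $v^*$ and both teams at $p(0)$.

**Step 5: the updates.** We show by induction that under (2) the clock stays on its orbit and the teams behave as follows.

| Iteration | Means of $x$ | Means of $y$ | Move of $x_i$ | Move of $y_i$ |
|---|---|---|---|---|
| $3m$ | $q^0(m)$ | $q^0(m)$ | $\sigma_i(m)$ | up |
| $3m+1$ | $q^1(m)$ | $(1+\epsilon)p(m)$ | up | $\sigma_i(m)$ |
| $3m+2$ | $q^2(m)$ | $q^2(m)$ | down | down |

By Lemma 2, the term $\alpha f$ gives each clock agent the required ranking, with gaps at least $0.03\alpha\epsilon^2$. The last term of (10) changes these gaps by at most $0.02\alpha\epsilon^2$. So the clock follows (4).

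Every team member has mean below $1/2$, so action $0$ is its median action. Its mean is multiplied by $1\pm\epsilon$ according to the sign of $A^i(1)-A^i(0)$. At iteration $3m+k$, (8) shows that this difference is within $3/L$ of $\beta$ times the corresponding difference for $g_k$.

For $k=0$, the difference for $x_i$ is $\mathbb EF_i^0(y)$, which is controlled by (9). The difference for $y_i$ is at least $(2M+1)-2M=1$. For $k=1$ the teams exchange roles, and for $k=2$ all differences equal $-1$. Thus every move is as shown, with margin at least $1/L$. These moves produce the next row of the table.

It remains to check (3). Conditionally on the three clock actions and on any one agent's action, the mean of $\hat A=r-J$ is within $\alpha/100$ of $\alpha f(a_1+a_2+a_3)$. This follows from (8), the bound on the last term of (10), and $|\mathbb Ef|\le\frac2{\sqrt3}|z^*|^3$. Given only one agent's action, $a_1+a_2+a_3$ takes each value with probability at least $(1-2|z^*|^2)/3>0.32$, and the mean of $f$ has absolute value at most $\frac2{\sqrt3}|z^*|^2<0.01$. Hence $|A^i|\le0.02\alpha$, while Jensen's inequality gives $P^\pm\ge0.3\alpha$. By Lemma 1, the moves above are the unique maximizers of (1).

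By (7), $J(\pi_0)\ge1-4\alpha-2/L\ge1-3\delta/4$. For $t\ge T:=3Lh$, only $W_L$ contains the current round, so $J(\pi_t)\le4\alpha+1/L\le3\delta/4$. This proves (a).

**Step 6: perturbations.** All the rankings above, and condition (3), hold with margin at least $1/L$. Perturb rewards and initial probabilities by at most $\zeta$. As long as the moves are unchanged, every probability stays within $C\zeta$ of its unperturbed value. For the clock this follows from Lemma 2. For the teams it holds because their means are multiplied by the same factors as before. Hence $J$ and all $P^\pm$ change by at most $CN\zeta$. For $\zeta\le c/(NL)$ the next moves are unchanged too, which proves (b).

Up to time $T$, all action probabilities are at least $c$. By Hoeffding's inequality, batches of size $CL^2\log(NT/\delta)$ estimate $J$ and all $P^\pm$ to within $c/L$ at all these times, with probability at least $1-\delta$. Errors of size $\zeta$ in the maximizers accumulate to at most $CT\zeta$. For $\zeta\le c/(NLT)$, the same induction proves (c). ∎

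For any fixed $k>1$ and large $N$, the theorem applies with $\epsilon=N^{-k}$, after adding agents with a single action. Every *joint* ratio is then $1+O(N^{1-k})$. ***Keeping the joint policy in a polynomially small trust region does not prevent collapse.***

The run can also start from the uniform policy, at the cost of polynomially many actions. By (b), we may round $\pi_0$ to rational probabilities and duplicate actions in those proportions. By Lemma 1, the total mass of the copies evolves like the original action.

### 3.5 Failure to Reach Equilibrium

The game in Theorem 1 depends on $\epsilon$. A single game suffices to keep IPPO away from equilibrium.

**Theorem 2.** *There is a one-state game with six agents, at most five actions each, and rewards in $[0,1]$, with the following property. For every $\epsilon\in(0,1/5]$ there is a nonempty open set of initial policies from which every iterate of (2) has Nash gap at least $1/4$. The same holds for (1) when rewards are observed with $\pm4$ noise.*

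*Proof.* Agents 1–3 form the clock. Agents 4 and 5 choose $x,y\in\{\pm1\}$, with means $\bar x,\bar y$. Agent 6 either passes, giving $r_6=1/8$, or bets on some $e\in\{\pm1\}^2$, giving $r_6=\mathbf 1\{(x,y)=e\}$. With indices in $\mathbb Z_3$, put
$$g_0=xy+2y,\qquad g_1=-xy+2x,\qquad g_2=-2x-2y,$$
$$r=r_6+\tfrac1{100}f(a_1+a_2+a_3)+\tfrac1{5000}\,g_{a_1+a_2-a_3}(x,y).$$
Rescaling $r$ to $[0,1]$ leaves the updates unchanged and divides gaps by less than $1.03$.

**The moves.** Since $g_0+g_1+g_2=0$, averaging over the clock gives
$$\mathbb E\,g_{a_1+a_2-a_3}=\tfrac23\sum_k\operatorname{Re}(\omega^{-k}z_1z_2\bar z_3)\,g_k.\tag{11}$$
Conditioning on a clock action replaces its $z_i$ by $\omega^{a_i}$. The result has absolute value at most $7$ times the product of the other two moduli. Since $14/5000<1/300$, the rankings of Lemma 2 persist. A clock started sufficiently near its orbit therefore stays as near as we wish.

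On the orbit, (11) is a fixed positive multiple of $g_t+\kappa(g_{t+1}-g_{t-1})$, where $\kappa=\epsilon/(2+\epsilon)\le1/11$. The correction changes each partial derivative by at most $5\kappa<1/2$. So there is $\eta_0>0$ such that, while the total probability of betting is below $\eta_0$, the three moves in each round are
$$\bar x:\ (\operatorname{sign}\bar y,\ \text{up},\ \text{down}),\qquad\bar y:\ (\text{up},\ -\operatorname{sign}\bar x,\ \text{down}).$$
The only exception is that a move determined by a mean in $(-1/2,1/2)$ may be arbitrary. We assume the bound on betting for now and verify it below.

**The rotation.** Let $X=-\operatorname{sign}(\bar x)\log(1-|\bar x|)$, and define $Y$ likewise. A full move changes such a coordinate by $\lambda_-$ away from zero, by $\lambda_+$ toward zero, and by an intermediate amount when it crosses zero. In the rest of this proof, $O(1)$ may depend on $\epsilon$.

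Start with $X\in[2,3]$ and $Y=Z_0$ large. In each round $X$ rises by $D$ and $Y$ falls by $U$, until $Y<2$. After that $Y$ still falls by at least $U$ per round, and it enters $[-3,-2]$ within $O(1)$ rounds. This completes a quarter turn, and the argument repeats in the next quadrant. If $Z_j$ is the size of the large coordinate at the start of quarter $j$, that quarter lasts $Z_j/U+O(1)$ rounds, and
$$Z_{j+1}=(D/U)Z_j+O(1).$$
For large $Z_0$ the sequence increases. In all but $O(1)$ rounds of each quarter, $(X,Y)$ stays in one quadrant with $|X|,|Y|\ge1.5$. The three bets on other quadrants then have value at most $e^{-1.5}/2<1/8$.

**The bets.** Passing is the median action of agent 6, so the logarithms of the probabilities of those three bets fall by $3\lambda_-$ per round. No such logarithm ever rises by more than $3\lambda_+$ per round.

Fix a bet and consider four consecutive quarters ending with its own quarter $j$. Put $s=\lambda_+/\lambda_-$ and $q=U/D=(2s-1)/(2-s)$. The upper bounds on the changes of its log-probability sum to
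$$\frac{3\lambda_-Z_j}U\,(s-q-q^2-q^3)+O(1).$$
By (5), $q+q^2+q^3>0.95$, and this sum exceeds $1$ if $s\ge0.95$. So the displayed quantity is negative for large $Z_0$. Within these four quarters the increases come last, apart from $O(1)$ rounds. Each bet's probability therefore stays below its initial value times a constant depending on $\epsilon$ and $Z_0$. Taking the initial bets small enough maintains the bound $\eta_0$ by induction. These requirements hold on an open set of initial policies.

At all times one of $|X|,|Y|$ exceeds $1.5$, so some bet has value above $0.44$. The current mean of $r_6$ is at most $1/8+\eta_0$. For small $\eta_0$, agent 6 can gain more than $0.3$ before rescaling. The statement for (1) follows from Lemma 1. ∎

### 3.6 A Guarantee for Small Clip Ranges

We return to general stochastic games. Define
$$G_s(\pi)=\sum_i\mathbb E_{a_i\sim\pi^i}\big[A^i(s,a_i)^2\big],\qquad G(\pi)=\sum_s\rho^\pi(s)G_s(\pi).$$
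We use two facts about the zero set of a real polynomial of degree $k\ge2$ in $n\ge2$ variables.

- It has at most $k(2k-1)^{n-1}$ connected components (Milnor, 1964).
- A component contained in a ball of radius $R$ has geodesic diameter at most $2R\nu_nk(4k-5)^{n-2}$, where $\nu_n=2\Gamma(\frac12)\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ (D'Acunto & Kurdyka, 2006).

**Theorem 3.** *Let $N\ge2$ agents apply (2) at every state, with clip ranges $0<\epsilon_t\le\epsilon<1$.*

*(a) For all $t'\ge t$,*
$$J(\pi_{t'})\ge J(\pi_t)-N^{C|S|NA}H^2\sqrt\epsilon.$$

*(b) If $\epsilon_t\to0$, then $J(\pi_t)$ converges.*

*(c) Suppose also that $\sum_t\epsilon_t=\infty$, that the initial state distribution has full support, and that $G$ has finitely many zeros. Then $\pi_t$ converges to a Nash equilibrium.*

*Proof.* (a) Put $\eta=3HN\epsilon$. We may assume $\eta\le1$, since the claim is otherwise trivial.

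Consider one update from $\pi$ to $\pi'$, at a fixed state. Under $\pi$, the variables $u_i-1$ are independent, centered and bounded by $\epsilon_t$. Their products over distinct sets of agents are orthogonal, so
$$\Big\Vert\prod_iu_i-1-\sum_i(u_i-1)\Big\Vert_2\le\sqrt{(1+\epsilon_t^2)^N-1-N\epsilon_t^2}\le N\epsilon_t^2.$$
The choice $u_i=1+\epsilon_tA^i$ is feasible in (2). Therefore
$$\mathbb E_{a\sim\pi'}A^\pi(s,a)\ge\epsilon_tG_s(\pi)-N\epsilon_t^2.$$
Orthogonality also gives $G_s\le1$ and $\Vert\pi'(\cdot|s)-\pi(\cdot|s)\Vert_1\le\sqrt{2N}\epsilon_t$. The latter implies $\Vert\rho^{\pi'}-\rho^\pi\Vert_1\le H\sqrt{2N}\epsilon_t$. The performance difference identity (Kakade & Langford, 2002) now yields
$$J(\pi')-J(\pi)=H\,\mathbb E_{s\sim\rho^{\pi'},\,a\sim\pi'}A^\pi(s,a)\ge H\epsilon_t\big(G(\pi)-3HN\epsilon_t\big).\tag{12}$$
So the return can fall only from a policy in $\Sigma=\{G\le\eta\}$, and then by at most $3H^2N\epsilon^2$.

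We next show that $J(\Sigma)$ is small. Write $\pi^i(a|s)=x_{s,i,a}^2$ and introduce variables $V(s)$, $\rho(s)$ and $y$. Impose the normalizations of the policies, the Bellman equations for $V$, the flow equations for $\rho$, and $G+y^2=\eta$. These equations have degree at most $4N+1$ in $n\le|S|(NA+2)+1$ variables. Summing their squares describes their solution set $\mathcal Z\subset[-1,1]^n$ by one polynomial of degree at most $8N+2$. The policies represented in $\mathcal Z$ are exactly those of $\Sigma$.

By the two cited facts, $\mathcal Z$ has at most $K=N^{Cn}$ components, each of geodesic diameter at most $K$. Along any rectifiable curve in $\mathcal Z$, the policy gradient formula and the Cauchy–Schwarz inequality give
$$|\dot J|=\Big|2H\sum_{s,i,a}\rho(s)\,x_{s,i,a}\,\dot x_{s,i,a}\,A^i(s,a)\Big|\le2H\sqrt\eta\,|\dot x|.$$
Hence $J(\Sigma)$ is covered by $K$ intervals of length $2HK\sqrt\eta$. Extend each interval downward by $3H^2N\epsilon^2$.

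If $J(\pi_{t'})<J(\pi_t)$, every value between them is crossed by a decreasing update, so it lies in an extended interval. Thus
$$J(\pi_t)-J(\pi_{t'})\le K\big(2HK\sqrt\eta+3H^2N\epsilon^2\big),$$
which proves (a).

(b) Applying (a) to tails of the run gives $\liminf J(\pi_t)\ge\limsup J(\pi_t)$.

(c) Suppose $G\ge g>0$ on a sup-norm ball of radius $2d$ about a limit point. An update changes each probability by at most $\epsilon_t$. After each visit within distance $d$, the run therefore stays in the ball until its clip ranges sum to at least $d$. For late visits, (12) shows that $J$ rises by at least $gd/2$ meanwhile, contradicting (b). So all limit points are zeros of $G$. They form a connected set because the steps vanish, and hence there is only one.

At this limit, every action with positive probability has zero advantage, so the medians in Lemma 1 tend to zero. An action with positive limiting advantage would eventually be multiplied by $1+\epsilon_t$ at every step. Its probability is positive and must tend to zero, which is impossible. All limiting advantages are therefore nonpositive, and the limit is a Nash equilibrium. ∎

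Let $\epsilon_N$ be the supremum of those $\epsilon$ for which (2), with any constant clip range at most $\epsilon$, never loses more than $1/2$ between two iterations, in any one-state game with $N$ agents and at most three actions each.

**Corollary.** *For all large $N$,*
$$N^{-CN}\le\epsilon_N\le2^{-cN}.$$

*Proof.* The lower bound is Theorem 3(a). For the upper bound, apply Theorem 1 with $\delta=1/5$ and $\epsilon=2^{-cN}$, and add agents with a single action. ∎

## 4 Conclusion

Ratio clipping and KL penalties behave very differently in a team, as Su & Lu (2022) suspected. In one-state games, a constant KL penalty gives monotonic improvement for any number of agents. Clipping gives even approximate monotonic improvement in all such games only when its range is exponentially small. No constant clip range up to the usual $0.2$ guarantees approximate equilibrium.

These are worst-case results. The games are constructed and the constants are large, so they do not predict failure on a given benchmark. They concern agents that maximize the surrogate, and do not cover a few gradient steps too small to activate the clip. Theorem 3 needs bounded ratios, either imposed as in (2) or implied by (3). The factor $\log N$ between the two exponents remains open.
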